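# PTF Recovery Lower Bounds for Planted Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plant a uniformly random copy of a graph $\Gamma$ in $G(n,1/2)$ by forcing its edges. Assume only that $\Gamma$ has maximum degree at most $n^{1/2-\kappa}$, for a fixed $0<\kappa<1/2$. Detecting its presence may then be trivial. We prove that polynomial threshold functions (PTFs) of degree at most $c_\kappa(\log n/\log\log n)^2$ nevertheless have vanishing advantage in identifying the planted vertices, or the planted edges among the observed edges. In the same degree range, two such templates are indistinguishable if their counts of each connected graph on $v\le\lceil1/\kappa\rceil$ vertices agree to within $n^{v/2-\kappa}$. The exponents $1/2$ and $v/2$ cannot be increased, and the PTF degree is optimal up to a factor $O((\log\log n)^2)$. When the small subgraphs of $\Gamma$ have bounded density, the degree may be a small power of $n$. This covers the planted dense subgraph in $G(n,1/2)$ with polynomially small bias, polynomially below its conjectured recovery threshold. The proof cancels the planted copy against independent copies weighted by roots of unity. Its main external input is the recent Gotsman–Linial theorem.

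## 1 Model, conditions, and main results

### 1.1 Recovery under monotone edge planting

Let $\Gamma$ be a simple graph, padded with isolated vertices so that $|V(\Gamma)|=n$. Call the elements of $[n]$ *positions*, and put $E_n=\binom{[n]}2$. Draw a uniform bijection $\pi:V(\Gamma)\to[n]$ and an independent uniform vector $X\in\{0,1\}^{E_n}$. The *mask* is $I=\pi(E(\Gamma))$, identified with its indicator vector. The observation is the coordinatewise OR
$$Y=X\vee I .$$

A threshold estimator declares a position or a pair to be planted when a polynomial of its choice is positive. Let $\mathrm{Rec}_{n,\Gamma}(d)$ be the supremum of the quantities
$$\bigl|\Pr(f(Y)>0\mid\pi(x)=u)-\Pr(f(Y)>0)\bigr|,\tag{1.1}$$
$$\bigl|\Pr(f(Y)>0\mid\pi(x)=u,\ \pi(y)=u')-\Pr(f(Y)>0\mid Y_{uu'}=1)\bigr|.\tag{1.2}$$
It is taken over all real polynomials $f$ of degree at most $d$, all distinct positions $u,u'$, all vertices $x$ in (1.1), and all edges $xy$ of $\Gamma$ in (1.2). Nothing is assumed about the coefficients of $f$ or its margin. Logarithms are natural, and $\operatorname{sgn}$ takes values in $\{-1,0,1\}$.

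**Theorem 1.1 (Maximum-degree criterion).** *For each $0<\kappa<1/2$ there is $c_\kappa>0$ with the following property. If the maximum degree of $\Gamma$ satisfies*
$$\Delta_\Gamma\le n^{1/2-\kappa}\tag{D}$$
*and $d\le c_\kappa(\log n/\log\log n)^2$, then $\mathrm{Rec}_{n,\Gamma}(d)\to0$, uniformly in $\Gamma$.*

For example, let $\widehat S=\{u:f_u(Y)>0\}$ with $\deg f_u\le d$. Averaging (1.1) gives, for every nonempty $V_0\subseteq V(\Gamma)$,
$$\frac{\mathbb E|\widehat S\cap\pi(V_0)|}{|V_0|}\le\frac{\mathbb E|\widehat S|}{n}+\mathrm{Rec}_{n,\Gamma}(d).$$
So an estimator that captures a constant fraction of the planted vertices must output a constant fraction of all positions.

### 1.2 Small-pattern conditions

The admissible degree depends on how dense the small subgraphs of $\Gamma$ are. Define
$$\alpha_d(\Gamma)=\max\Bigl\{\frac{|E(H)|}{|V(H)|-1}:H\subseteq\Gamma,\ 1\le|E(H)|\le2d\Bigr\},$$
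with $\alpha_d(\Gamma)=1$ if $\Gamma$ has no edges. Since $|E(H)|\le(|V(H)|-1)^2$, we always have $1\le\alpha_d(\Gamma)\le\sqrt{2d}$.

The next two theorems hold for a constant $b=b(\kappa)>0$ and all $n\ge n_0(\kappa)$. They concern $d\ge1$ and $\alpha\ge1$ satisfying
$$\alpha\log(d\log n)\le b\log n.\tag{A}$$
Under (A), their error bound $n^{-b/\alpha}$ is at most $1/(d\log n)$.

**Theorem 1.2 (Local-density criterion).** *If $\Gamma$ satisfies* (D), $\alpha_d(\Gamma)\le\alpha$, *and* (A) *holds, then $\mathrm{Rec}_{n,\Gamma}(d)\le n^{-b/\alpha}$.*

Write $\mathrm{inj}(H,\Gamma)$ for the number of injective homomorphisms from $H$ to $\Gamma$, and put $v_\kappa=\lceil1/\kappa\rceil$.

**Theorem 1.3 (Comparison of two templates).** *Let $\Gamma,\Gamma'$ satisfy* (D), *let $\alpha_d(\Gamma),\alpha_d(\Gamma')\le\alpha$, and assume* (A). *Suppose that*
$$|\mathrm{inj}(H,\Gamma)-\mathrm{inj}(H,\Gamma')|\le n^{|V(H)|/2-\kappa}\quad\text{for all connected $H$ with }2\le|V(H)|\le v_\kappa.\tag{S}$$
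*Let $I,I'$ be independent masks of $\Gamma,\Gamma'$. Then every real polynomial $f$ of degree at most $d$ satisfies*
$$\Pr\bigl(\operatorname{sgn}f(X\vee I)\ne\operatorname{sgn}f(X\vee I')\bigr)\le n^{-b/\alpha}.$$

For $\Gamma'=\Gamma$, this makes $\operatorname{sgn}f(Y)$ asymptotically independent of the entire embedding $\pi$. The proof of Theorem 1.1 shows that (A) holds with $\alpha=\sqrt{2d}$ throughout the degree range of that theorem.

**Corollary 1.4 (Planted dense subgraph).** *Fix $a>0$ and $0<\kappa<1/4$. Let $S$ be a uniform $K$-subset of $[n]$. Independently make each pair an edge, with probability $(1+\lambda)/2$ inside $S$ and $1/2$ elsewhere. There is $c=c(a,\kappa)>0$ such that, if $0\le\lambda\le n^{-a}$ and $K\lambda\le n^{1/2-2\kappa}$, then*
$$\sup_{u,\ \deg f\le n^c}\bigl|\Pr(f(Y)>0\mid u\in S)-\Pr(f(Y)>0)\bigr|\to0 .$$

### 1.3 Proof strategy

When $\Gamma$ has far more than $n$ edges, $f(X\vee I)$ need not resemble $f(X)$. We therefore compare two planted graphs directly, through a complex point. Take $f$ multilinear, and extend OR to complex vectors by
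$$x\vee z=1-(1-x)(1-z)\quad\text{coordinatewise}.$$
This operation is associative and commutative. Let $\omega$ be a primitive $r$th root of unity, let $I_1,\dots,I_{r-1}$ be further independent masks, and put
$$W=\omega I_1\vee\dots\vee\omega^{r-1}I_{r-1}.$$

The effects that make $I$ detectable cancel in $I\vee W$. We show that this vector barely changes the value of any fixed low-degree polynomial at a random input. Applying this fact to $f(\cdot\vee I')$, and its analogue for $I'\vee W$ to $f(\cdot\vee I)$, gives
$$f(X\vee I')\approx f(X\vee I\vee I'\vee W)\approx f(X\vee I).\tag{1.3}$$
In each comparison the perturbation is independent of the polynomial being perturbed. Both approximations have small *relative* error, so they preserve signs.

Sections 2 and 3 prove the moment bounds for $I\vee W$. Sections 4 and 5 convert such bounds into relative error on the Boolean cube. Section 6 combines the two parts.

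### 1.4 Related work and scope

The starting point is the note [1]. It rules out PTF *detection* at degree $c_\kappa\log n/\log\log n$, assuming (D) together with $2|E(\Gamma)|\le n^{1-2\kappa}$, and it shows that detection requires an edge-count condition. Theorem 1.1 shows that recovery does not. The hypotheses just quoted imply (S) with $\Gamma'$ edgeless, so Theorem 1.3 also gives that detection bound in our larger degree range. The coupling through a common $X$, and the use of a Schur test on matrices indexed by small edge sets, come from [1].

Schramm and Wein [2] used joint cumulants to bound the mean squared error of low-degree estimators. Their results support the planted dense subgraph recovery conjecture of Chen and Xu [3]. Huleihel [4] applies that framework to arbitrary templates. Low-degree bounds for testing between two planted laws appear in [5, 6]. These results concern means and variances of polynomials, and do not by themselves exclude thresholding. Earlier PTF lower bounds concern testing for non-Gaussian components [7] and for noisy random lifts [8]. We know of no published PTF lower bound for planted subgraph recovery in a regime where detection is easy.

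Several tools are borrowed:

- The average-sensitivity bound in Section 4 is OpenAI's theorem [9].
- Proposition 5.2 is a Boolean counterpart of Gaussian local hyperconcentration [10]. Its proof uses spread distributions, as in [11].
- Weighting independent copies by roots of unity goes back to Good's formula for cumulants [12].
- Lemma 2.3 is a version, with explicit constants, of a cumulant bound of Féray [13].

The theorems use no hardness conjecture. They concern PTFs and background density $1/2$, and make no claim about general polynomial-time algorithms.

## 2 From graph structure to cumulant bounds

In Sections 2 and 3, every template satisfies (D) and $\alpha_d\le\alpha$. We assume that $1\le d\le n^{1/10}$ and that $n$ is large. Put $\Delta=n^{1/2-\kappa}$. Implied constants depend only on $\kappa$.

### 2.1 Pinned masks and containment

A *pin* specifies the template vertices placed at a set $U$ of at most four positions. The set $U$ may be empty. The remaining $N=n-|U|$ positions and $N$ template vertices are called *free*. In this section $I$ is the mask conditioned on a pin.

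Let $B$ be a nonempty list of pairs from $E_n$, none contained in $U$. Form the multigraph $H_B$ with these edges, contracting all positions of $U$ that occur to one vertex $*$. Let $v(B)$ and $c(B)$ count its vertices and components. Its *rank* is
$$\operatorname{rk}B=v(B)-c(B).$$
Rank is subadditive under unions of lists, and $c(B)\le\operatorname{rk}B$.

**Lemma 2.1 (Containment).** *Let $S$ be a nonempty set of pairs, none contained in $U$, that touches at most $n/2$ positions. Then $\Pr(S\subseteq I)\le n^{-\operatorname{rk}S/2}$. If $|S|\le2d$, then also*
$$\Pr(S\subseteq I)\le n^{-|S|/(8\alpha)}.\tag{2.1}$$

*Proof.* Reveal $\pi^{-1}$ along a rooted spanning forest of $H_S$, with $*$ as a root if it occurs. Each of the $\operatorname{rk}S$ nonroots must receive a neighbor of an already known template vertex. This has conditional probability at most $\Delta/(n/2-4)\le n^{-1/2}$.

If the probability is positive, then $S$ is isomorphic to a subgraph of $\Gamma$. Contracting $U$ lowers the rank by at most three. For $|S|\le2d$, applying the definition of $\alpha_d$ to each component gives
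$$|S|\le\alpha(\operatorname{rk}S+3)\le4\alpha\operatorname{rk}S.\qquad\square$$

**Lemma 2.2 (Matching small containments).** *Assume* (S), *and let $I,I'$ be unpinned masks of $\Gamma,\Gamma'$. Every nonempty $S$ with $v(S)\le v_\kappa$ satisfies*
$$|\Pr(S\subseteq I)-\Pr(S\subseteq I')|=O\bigl(n^{-(\operatorname{rk}S+1)/2-\kappa}\bigr).$$

*Proof.* The homomorphism count $\hom(H,\cdot)$ is the sum of the injective counts of the loopless quotients of $H$. For connected $H$ on $2\le v\le v_\kappa$ vertices, (S) shows that the two homomorphism counts differ by $O(n^{v/2-\kappa})$. Each is at most $n\Delta^{v-1}\le n^{(v+1)/2}$.

Homomorphism counts multiply over components. So for $H$ with $v\le v_\kappa$ vertices, none isolated, and $c$ components, the difference is $O(n^{(v+c-1)/2-\kappa})$. Taking a quotient increases neither $v$ nor $c$. Möbius inversion therefore gives the same bound for the injective counts. Divide by $n(n-1)\cdots(n-v+1)$. $\square$

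### 2.2 Cumulants of a random bijection

Write $Z^T=\prod_{j\in T}Z_j$. The joint cumulant of complex random variables is
$$\operatorname{cum}(Z_1,\dots,Z_k)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{T\in\mathcal P}\mathbb EZ^T,\tag{2.2}$$
where $\mathcal P$ ranges over the partitions of $[k]$. The coefficients have total absolute value at most $k^k$.

Expression (2.2) is the coefficient of $t_1\cdots t_k$ in $\log\sum_T(\mathbb EZ^T)t^T$. Hence it vanishes whenever the moments factor across a nontrivial split of $[k]$. This fact is algebraic, so it also applies to formal moments.

**Lemma 2.3.** *Let $\sigma$ be a uniform bijection between two disjoint $N$-sets, viewed as a set of ordered pairs. Let $P_1,\dots,P_k$ be sets of one or two ordered pairs each, with $4k\le N$, and put $p=|\bigcup_jP_j|$. Suppose that $[k]$ is divided into $h$ nonempty classes, and that pairs from different classes have no entry in common. Then*
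$$\bigl|\operatorname{cum}(\mathbf 1_{\{P_j\subseteq\sigma\}}:j\in[k])\bigr|\le(4k)^{4k}N^{-(p+h-1)}.$$

*Proof.* For $T\subseteq[k]$, let $p(T)=|\bigcup_{j\in T}P_j|$, and let $\chi(T)$ indicate that this union is a partial bijection. The moment indexed by $T$ is the value at $z=1/N$ of
$$m_z(T)=\chi(T)\,z^{p(T)}\prod_{0\le i<p(T)}(1-iz)^{-1}.$$
Let $F(z)$ be (2.2) formed from these moments. On $|z|\le1/(4k)$ we have $|m_z(T)|\le1$, so $|F(z)|\le k^k$. We claim that $F$ vanishes to order at least $p+h-1$ at zero. Since $p+h-1\le3k$, the Schwarz lemma then gives the stated bound.

Write $p(T)=p_1+\dots+p_h$, where $p_a$ counts the pairs contributed by class $a$. We have
$$-\sum_{i<p(T)}\log(1-iz)=\sum_{j\ge1}\frac{z^j}{j}\sum_{i<p(T)}i^j .$$
The inner sum on the right is a polynomial in $p(T)$ of degree $j+1$ without constant term. Expand it in $p_1,\dots,p_h$, and collect the monomials according to the set $D$ of variables they involve. The series becomes $\sum_{\varnothing\ne D\subseteq[h]}\ell_D(T)$. Each $\ell_D$ is divisible by $z^{\max(1,|D|-1)}$, depends only on $(p_a)_{a\in D}$, and vanishes if one of these variables is zero.

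Introduce variables $y_D$, and form (2.2) from the formal moments
$$\chi(T)\,z^{p(T)}\exp\Bigl(\sum_Dy_D\ell_D(T)\Bigr).$$
Split the classes into two nonempty groups, and set $y_D=0$ whenever $D$ meets both. The moments then factor, so the expression vanishes. Consequently, in every $y$-monomial with nonzero coefficient, the sets $D$ connect $[h]$. This forces $\sum(|D|-1)\ge h-1$.

Every partition also satisfies $\sum_{T\in\mathcal P}p(T)\ge p$. Thus every coefficient is divisible by $z^{p+h-1}$. Setting all $y_D=1$ proves the claim. $\square$

### 2.3 Cumulants of the mask

Define
$$w(B)=n^{-(1+\kappa)\operatorname{rk}B/2-(c(B)-1)},\qquad c_1=\min\{\kappa/64,\ \kappa/v_\kappa^2\},\qquad\beta=n^{-c_1/\alpha}.$$

**Lemma 2.4.** *Let $B=(e_1,\dots,e_k)$ be a list of $k\le2d$ pairs not contained in $U$, each occurring at most twice. With $\delta_0=(8d)^6\beta$,*
$$|\operatorname{cum}(I_{e_1},\dots,I_{e_k})|\le\delta_0^k\,w(B).$$

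*Proof.* Expand each $I_{e_j}$ as a sum of indicators, over the assignments of free template vertices to its free endpoints that make $e_j$ planted. Expand the cumulant multilinearly.

A term determines a multigraph $G$ with edge set $[k]$. Its vertices are the $p$ distinct pairs (free position, free template vertex) that occur, together with $*$ if needed. Let $\rho\in\{0,1\}$ indicate the presence of $*$, and let $g$ count the components of $G$. Identifying vertices of $G$ with the same position gives $H_B$. Identifying those with the same template vertex gives a multigraph $G'$, with $c'$ components. Both quotients have rank at most $\operatorname{rk}G=p+\rho-g$.

Form a bipartite multigraph whose nodes are the components of $H_B$ and of $G'$, with one edge for each component of $G$. If it has $h$ components, then
$$c(B)+c'\le g+h.$$
These components divide $[k]$ into $h$ classes that share no free position and no free template vertex. So Lemma 2.3 applies to the term.

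All these quantities depend only on the pattern of equalities among the assigned template vertices. There are at most $(2k)^{2k}$ patterns. Choosing template vertices along a spanning forest of $G'$ shows that each pattern accounts for at most $N^{c'-\rho}\Delta^{\operatorname{rk}G}$ terms. Apart from the factor $(4k)^{4k}$, a pattern therefore contributes at most
$$N^{c'-\rho}\Delta^{\operatorname{rk}G}N^{-(p+h-1)}=(\Delta/N)^{\operatorname{rk}G}N^{c'-g-h+1}\le(\Delta/N)^{\operatorname{rk}B}N^{1-c(B)}.$$
Since $N\ge n/2$, we obtain
$$|\operatorname{cum}|\le(4k)^{6k}n^{-\Xi},\qquad\Xi=(\tfrac12+\kappa)\operatorname{rk}B+c(B)-1\le2\operatorname{rk}B.\tag{2.3}$$

Each pair occurs at most twice, so (2.1) and (2.2) also give
$$|\operatorname{cum}|\le k^kn^{-k/(16\alpha)}.\tag{2.4}$$
Take the geometric mean of (2.3) and (2.4) with weights $1-\kappa/4$ and $\kappa/4$. Since $n^{-(1-\kappa/4)\Xi}\le w(B)$, the result is at most $(4k)^{6k}n^{-\kappa k/(64\alpha)}w(B)$. $\square$

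## 3 A uniform bound for balanced complex masks

**Definition 3.1.** A random vector $\theta\in\mathbb C^{E}$ is *$(d,\delta)$-negligible* if, for every $1\le k\le d$,
$$\Pr(\theta^S\ne0)\le\delta^k\quad\text{for all }|S|=k,\tag{N1}$$
$$\mathbb E\Bigl|\sum_{|S|=k}c_S\theta^S\Bigr|^2\le\delta^{2k}\sum_{|S|=k}|c_S|^2\quad\text{for all coefficients }c_S.\tag{N2}$$

Fix a pin of $\Gamma$ on $U$. Let $I^\circ$ denote a pinned mask with all pairs meeting $U$ deleted. Put $r=\lceil\log^2n\rceil$ and $\omega=e^{2\pi i/r}$. With independent copies $I_1,\dots,I_{r-1}$ of $I^\circ$, define
$$W=\omega I_1\vee\dots\vee\omega^{r-1}I_{r-1}.\tag{3.1}$$
Let $I_0$ be independent of $W$ and be one of the following:

- (a) a copy of $I^\circ$;
- (b) a pinned mask of $\Gamma$ with only the pairs contained in $U$ deleted;
- (c) when $U=\varnothing$, a mask of a template $\Gamma'$ satisfying (S).

Lemmas 2.1 and 2.4 hold for all these masks, because deleting fixed pairs leaves each moment and cumulant unchanged or makes it zero.

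**Theorem 3.2.** *Put $\delta=(d\log n)^{10}\beta$, and assume $\delta\le1$. In each of the three cases, $\theta=I_0\vee W$ is $(d,\delta)$-negligible.*

*Proof.* If $\theta^S\ne0$, each pair of $S$ belongs to one of the $r$ independent masks. By (2.1), this has probability at most $(rn^{-1/(8\alpha)})^{|S|}$. This proves (N1). We prove (N2) in four steps.

*Step 1: cancellation on small patterns.* Let $S$ be a nonempty set of pairs avoiding $U$, with $v(S)\le v_\kappa$. Put $\mu_S=\mathbb E\theta^S$. We claim that
$$|\mu_S|=O\bigl(n^{-(\operatorname{rk}S+1)/2-\kappa}\bigr).\tag{3.2}$$

For $T\subseteq S$, let $\phi_T(z)=\mathbb E\prod_{e\in T}(1-zI^\circ_e)$. Lemma 2.1 gives $|\phi_T(z)-1|\le1/2$ for $|z|\le2$. By Cauchy's estimate, $\log\phi_T(z)=\sum_{j\ge1}a_jz^j$ with $|a_j|\le2^{-j}$. For one more independent copy $\tilde I$ of $I^\circ$, it follows that
$$\mathbb E\bigl(1-(\tilde I\vee W)\bigr)^T=\prod_{l=0}^{r-1}\phi_T(\omega^l)=\exp\Bigl(r\sum_{r\mid j}a_j\Bigr)=1+O(r2^{-r}).$$
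Now $\theta\vee\tilde I=I_0\vee(\tilde I\vee W)$. Independence and inclusion–exclusion give
$$\mathbb E(\theta\vee\tilde I)^S=\Pr(S\subseteq I_0)+O(r2^{-r}).$$
Expand the left side using $\theta\vee\tilde I=\tilde I+\theta(1-\tilde I)$. This yields
$$\sum_{\varnothing\ne R\subseteq S}\mu_R\Pr(\tilde I\cap S=S\setminus R)=\Pr(S\subseteq I_0)-\Pr(S\subseteq\tilde I)+O(r2^{-r}).$$

The difference of probabilities is zero in cases (a) and (b), and Lemma 2.2 bounds it in case (c). The error $r2^{-r}$ is smaller than every fixed power of $n$. On the left, the coefficient of $\mu_S$ is at least $1/2$, and that of any other $\mu_R$ is at most $n^{-\operatorname{rk}(S\setminus R)/2}$. Induction on $|S|$ and subadditivity of rank prove (3.2).

If $S$ is also connected, then $\operatorname{rk}S+1=v(S)$. Hence (2.2), (3.2) and subadditivity give
$$|\operatorname{cum}(\theta_e:e\in S)|=O\bigl(n^{-v(S)/2-\kappa}\bigr).\tag{3.3}$$

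*Step 2: general cumulants.* Let $B=(e_1,\dots,e_k)$ be as in Lemma 2.4, and let each $Z_j$ be $\theta_{e_j}$ or $\bar\theta_{e_j}$. We claim that
$$|\operatorname{cum}(Z_1,\dots,Z_k)|\le\delta_1^k\,w(B),\qquad\delta_1=4dr\delta_0.\tag{3.4}$$

Each $Z_j$ is a sum of the products $\prod_{l\in L_j}I_{l,e_j}$ over nonempty $L_j\subseteq\{0,\dots,r-1\}$, with coefficients of modulus one. Fix $L_1,\dots,L_k$. The Leonov–Shiryaev formula [14] expresses the cumulant of these products as
$$\sum_{\mathcal P}\prod_{T\in\mathcal P}\operatorname{cum}\bigl(I_{l,e_j}:(j,l)\in T\bigr).$$
Here $\mathcal P$ ranges over the partitions of $\{(j,l):l\in L_j\}$ whose blocks connect all the indices $j$.

By independence, only partitions in which every block uses a single $l$ contribute. There are at most $(2d)^{\sum_j|L_j|}$ of these. Each block $T$ gives a sublist $B_T$ of $B$. The sublists cover $B$, so $\sum_T\operatorname{rk}B_T\ge\operatorname{rk}B$. Block $T$ meets at most $c(B_T)$ components of $H_B$, and the blocks together connect all components. Thus $\sum_T(c(B_T)-1)\ge c(B)-1$.

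It follows that $\prod_Tw(B_T)\le w(B)$. Applying Lemma 2.4 and summing over the $L_j$ gives the bound $((1+2d\delta_0)^r-1)^kw(B)$. Since $2dr\delta_0\le\delta\le1$, this proves (3.4).

*Step 3: operator norms.* For $0\le s,t\le d$ with $k=s+t\ge1$, let $K_{s,t}$ be the matrix indexed by $E_n^s\times E_n^t$ with entries
$$\operatorname{cum}(\theta_{e_1},\dots,\theta_{e_s},\bar\theta_{e_{s+1}},\dots,\bar\theta_{e_k}).$$
Set the entry to zero if a pair repeats within the row index or within the column index. Entries involving a pair contained in $U$ vanish already.

Split $K_{s,t}$ according to the equalities among the $2k$ endpoints and the positions of $U$. There are at most $(2k+4)^{2k}$ pieces. In a given piece, suppose that $v_1$ free positions occur only in the row index, $v_2$ only in the column index, and $v_3$ in both. Let $\rho$ indicate that $U$ is touched. Then $v(B)=v_1+v_2+v_3+\rho$.

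Each row of the piece has at most $n^{v_2}$ nonzero entries, and each column has at most $n^{v_1}$. By the Schur test and (3.4), its norm is at most
$$n^{(v_1+v_2)/2}\delta_1^kw(B)=\delta_1^k\,n^{(2-v_3-\rho-c(B)-\kappa\operatorname{rk}B)/2}.$$
This is at most $\delta_1^k$ unless $v_3=\rho=0$, $c(B)=1$ and $\operatorname{rk}B<1/\kappa$.

In that remaining case, connectedness forces $s=0$ or $t=0$, and $v(B)\le v_\kappa$. The piece is a vector with at most $n^{v(B)}$ entries, each bounded by (3.3). Its norm is $O(n^{-\kappa})$. Since $k\le v_\kappa^2/2$, we have $\delta_1^k\ge\beta^k\ge n^{-\kappa/2}$, so this norm is also at most $\delta_1^k$. Summing over the pieces,
$$\|K_{s,t}\|\le\delta_2^{s+t},\qquad\delta_2=(4d+4)^2\delta_1.$$

*Step 4: moments.* Fix an ordering of each $k$-set. A moment is the sum, over partitions, of products of cumulants. So the matrix $(\mathbb E\theta^S\bar\theta^T)_{|S|=|T|=k}$ is a submatrix of a sum of at most $(2k)^{2k}$ Kronecker products of matrices $K_{s,t}$, with rows and columns permuted. In each product the orders $s+t$ sum to $2k$. Its norm is therefore at most $(2d\delta_2)^{2k}$. Finally, $2d\delta_2=O(d^{10}\beta\log^2n)\le\delta$ for large $n$. $\square$

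## 4 Local estimates for nonnegative polynomials

This section and the next concern an arbitrary cube $\{0,1\}^E$ with the uniform measure. Write $y^i$ for $y$ with coordinate $i$ flipped, and $g_A$ for the average of $g$ over the coordinates in $A$. An *$s$-random set* contains each coordinate independently with probability $s$.

The Gotsman–Linial theorem [9] states that if $h=\mathbf 1_{\{g\ge0\}}$ on $\{0,1\}^m$ and $\deg g\le D$, then
$$\sum_{i=1}^m\Pr\bigl(h(y)\ne h(y^i)\bigr)\le8D\sqrt m.\tag{4.1}$$
We also use two standard consequences of hypercontractivity [15, Chapter 9]. If $\deg u\le D$ and $0\le\gamma\le1$, then
$$\|u\|_2\le e^D\|u\|_1,\qquad\sum_S\gamma^{|S|}\hat u(S)^2\le\|u\|_{1+\gamma}^2.\tag{4.2}$$

Inequality (4.1) concerns signs. We first deduce a bound on relative changes of magnitude.

**Lemma 4.1 (Stability of ratios).** *Let $g>0$ have degree at most $D$, where $D\ge1$. Obtain $X'$ from a uniform $X$ by resampling an $s$-random set, where $0<s\le1$. Then*
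$$\mathbb E\frac{|g(X)-g(X')|}{g(X)+g(X')}\le66Ds^{1/6}.$$

*Proof.* We first prove the bound $66Dm^{-1/6}$ for flipping one uniform coordinate of $\{0,1\}^m$. This is trivial for $m<8$. Otherwise put $k=\lceil m^{1/3}\rceil\le m/2$. For $i\notin A$, define
$$b_{A,i}(y)=\frac{g_A(y^{i\to1})-g_A(y^{i\to0})}{g_A(y^{i\to1})+g_A(y^{i\to0})}\in[-1,1].$$
We must bound $\mathbb E|b_{\varnothing,i}|$.

Each superlevel set of $b_{A,i}$ is a PTF of degree at most $D$. Integrating (4.1) over the level gives
$$\sum_j\mathbb E|b_{A,i}(y)-b_{A,i}(y^j)|\le16D\sqrt m.$$
The value $b_{A\cup\{j\},i}(y)$ is a convex combination of $b_{A,i}(y)$ and $b_{A,i}(y^j)$. So, while $|A|<k$, adding a uniform $j\notin A\cup\{i\}$ changes $b_{A,i}$ by at most $32D/\sqrt m$ in mean absolute value. For a uniform $k$-set $Q$ and a uniform $i\in Q$, it follows that
$$\mathbb E|b_{\varnothing,i}|\le\mathbb E|b_{Q\setminus\{i\},i}|+32Dk/\sqrt m.$$

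Fix $Q$ and the coordinates outside it. Then $u=g/g_Q$ is a probability density on $\{0,1\}^Q$, and $b_{Q\setminus\{i\},i}$ is the mean of $2y_i-1$ under this density. Pinsker's inequality, subadditivity of entropy, Jensen's inequality and (4.2) give
$$\sum_{i\in Q}b_{Q\setminus\{i\},i}^2\le2\,\mathbb E[u\log u]\le2\log\mathbb Eu^2\le4D.$$
Hence $\mathbb E|b_{\varnothing,i}|\le2\sqrt{D/k}+32Dk/\sqrt m\le66Dm^{-1/6}$.

To pass to resampling, use the bucketing argument of Peres [16]. Let $m=\lfloor2/s\rfloor\ge1/s$. Independently put each coordinate into at most one of $m$ buckets, choosing each bucket with probability $s/2$. For $y\in\{0,1\}^m$, let $X(y)$ be $X$ with the buckets $\{i:y_i=1\}$ flipped. The function $y\mapsto g(X(y))$ has degree at most $D$. For uniform $y$ and $i$, the pair $(X(y),X(y^i))$ has the law of $(X,X')$. $\square$

The next lemma shows that rare large values seldom dominate the mean over a small random subcube.

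**Lemma 4.2 (Local means).** *Let $g\ge0$ have degree at most $D$, where $D\ge1$. Let $A$ be an $s$-random set independent of $X$, with $0<s\le1/2$. For an absolute constant $C$,*
$$\Pr\bigl(g_A(X)>2g(X)\bigr)\le CD^{3/2}s^{1/12}.$$

*Proof.* By adding a constant that tends to zero, we may assume $g>0$. Put $\gamma=1/(2D)$ and $A_0=A$. Obtain $A_{j+1}$ by deleting each element of $A_j$ independently with probability $\gamma$. Then $A_j$ is $s_j$-random, where $s_j=s(1-\gamma)^j$. Set
$$R_j=A_j\setminus A_{j+1},\qquad u_j=g_{A_{j+1}}(X)/g_{A_j}(X).$$
Almost surely $A_j$ is eventually empty, so $\prod_ju_j=g(X)/g_A(X)$.

Condition on $A_j$ and the coordinates outside it, and let $u=g/g_{A_j}$. The variable $u_j$ is the conditional mean of $u$ given the coordinates in $R_j$. By (4.2), Hölder's inequality and $\|u\|_1=1$,
$$\mathbb Eu_j^2=\sum_S\gamma^{|S|}\hat u(S)^2\le\|u\|_{1+\gamma}^2\le\|u\|_2^{4\gamma/(1+\gamma)}\le e^2 .$$

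Let $u_j'$ be the value of $u_j$ after resampling the coordinates in $R_j$. This leaves the denominator unchanged, and $\mathbb E[u_j'\mid X,A_j,A_{j+1}]=1$. Given $A_{j+1}$, the set $R_j$ is a random subset of its complement with density $\gamma s_j/(1-s_{j+1})\le s_j$. Apply Jensen's inequality, Cauchy–Schwarz, and Lemma 4.1 for $g_{A_{j+1}}$:
$$\mathbb E|u_j-1|\le\mathbb E|u_j-u_j'|\le\|u_j+u_j'\|_2\Bigl(\mathbb E\frac{|u_j-u_j'|}{u_j+u_j'}\Bigr)^{1/2}\le2e\sqrt{66D}\,s_j^{1/12}.$$

We have $\sum_js_j^{1/12}\le24Ds^{1/12}$. If $\sum_j|u_j-1|\le1/2$, then $\prod_ju_j\ge1/2$. Markov's inequality completes the proof. $\square$

## 5 Exceptional sets and a general transfer inequality

**Lemma 5.1 (Spread sets).** *Let $0<s\le1$ and $q=s/(10d)$. Let $T$ be a random set of size at most $d$ with $\Pr(S\subseteq T)\le q^{|S|}$ for all $S$. For an independent $s$-random set $A$, the variable*
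$$Z=\mathbb E_T\bigl[s^{-|T|}\mathbf 1_{\{T\subseteq A\}}\bigr]$$
*is at least $1/2$ with probability greater than $1/2$.*

*Proof.* We have $\mathbb EZ=1$. With $T'$ an independent copy of $T$,
$$\mathbb EZ^2=\mathbb Es^{-|T\cap T'|}\le\mathbb E_T\sum_{S\subseteq T}(q/s)^{|S|}\le e^{1/10}.$$
Chebyshev's inequality gives $\Pr(Z<1/2)\le4(e^{1/10}-1)<1/2$. $\square$

**Proposition 5.2 (Relative-error transfer).** *There is an absolute constant $C_0\ge1$ with the following property. Let $d\ge1$, $0<\eta\le1/2$ and $\delta\le(\eta/d)^{C_0}$. Let $\theta$ be $(d,\delta)$-negligible and independent of a uniform $X$. Every real multilinear polynomial $f$ of degree at most $d$ satisfies*
$$\Pr\bigl(|f(X\vee\theta)-f(X)|>\eta|f(X)|\bigr)\le\eta.$$

*Proof.* Taylor's formula gives
$$f(x\vee\theta)=f(x)+\sum_{1\le|S|\le d}c_S(x)\theta^S,\qquad c_S(x)=\partial_Sf(x)\prod_{e\in S}(1-x_e).$$
Some coefficients may be enormous compared with $f(x)$. We isolate a family of sets that contains these and that $\theta$ usually avoids.

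*Step 1: random subcubes.* Put $L=1600d/\eta$ and
$$V_k(x,A)=\sum_{S\subseteq A,\,|S|=k}c_S(x)^2.$$
Call $A$ *tame at $x$* if $V_k(x,A)\le L^kf(x)^2$ for all $1\le k\le d$. Parseval's identity on the subcube gives
$$\mathbb E[V_k(X,A)\mid A,X_{A^c}]\le4^k\tbinom dk(f^2)_A(X)\le(4d)^k(f^2)_A(X).$$
By Markov's inequality, $V_k\le\frac12L^k(f^2)_A(X)$ for all $k$, except with probability at most $\eta/100$.

Let $A_1,A_2$ be independent $s$-random sets, where $s=(\eta/d)^{C_1}$ and $C_1$ is a large absolute constant. By Lemma 4.2, $(f^2)_{A_1\cup A_2}(X)\le2f(X)^2$ except with probability at most $\eta/100$. So $A_1\cup A_2$ fails to be tame at $X$ with probability at most $\eta/50$. Hence all $x$ outside a set of measure $\eta/5$ satisfy
$$\Pr(A_1\cup A_2\text{ is not tame at }x)\le1/10.\tag{5.1}$$

Fix such an $x$. Call a set $B$ *exceptional* if $B\cup A_2$ fails to be tame with probability at least $1/2$. Supersets of exceptional sets are exceptional. By (5.1),
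$$\Pr(A_1\text{ is exceptional})\le1/5.\tag{5.2}$$
Put $q=s/(10d)$.

*Step 2: the perturbation avoids exceptional sets.* Let $P$ be the probability that the support of $\theta$ contains an exceptional set of size at most $d$. Suppose that $P>\delta/q$. Conditional on this event, select one such set $T$. By (N1), every nonempty $S$ satisfies
$$\Pr(S\subseteq T)\le\delta^{|S|}/P\le q^{|S|}.$$
Lemma 5.1 then shows that $A_1$ contains an exceptional set with probability greater than $1/2$. This contradicts (5.2). Thus $P\le\delta/q$.

*Step 3: the remaining coefficients are small.* Fix $k$. Let $\ell(B)$ be the sum of $c_S(x)^2$ over the nonexceptional $k$-sets $S\supseteq B$. We claim that
$$\ell(\varnothing)\le2(L/q)^kf(x)^2.\tag{5.3}$$
Assume $\ell(\varnothing)>0$, and choose $B$ to maximize $\ell(B)q^{-|B|}$. Then $B$ lies in a nonexceptional set, so it is nonexceptional.

Draw a nonexceptional $k$-set $S\supseteq B$ with probability $c_S(x)^2/\ell(B)$. By maximality of $B$, the set $T=S\setminus B$ satisfies the hypothesis of Lemma 5.1. So, with probability greater than $1/2$,
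$$V_k(x,B\cup A_2)\ge\tfrac12s^{k-|B|}\ell(B)\ge\tfrac12q^k\ell(\varnothing).$$
The set $B\cup A_2$ is also tame with probability greater than $1/2$. The two events intersect, which proves (5.3).

*Step 4: conclusion.* Outside the event of Step 2, the difference $f(x\vee\theta)-f(x)$ equals the Taylor sum restricted to nonexceptional sets. For large $C_0$ we have $\delta\sqrt{L/q}\le1/2$. By (N2) and (5.3), the restricted sum has $L^2$ norm at most
$$\sqrt2\sum_{k\ge1}\bigl(\delta\sqrt{L/q}\bigr)^k|f(x)|\le3\delta\sqrt{L/q}\,|f(x)|.$$
In particular it vanishes almost surely if $f(x)=0$. By Markov's inequality, the total failure probability is at most
$$\frac\eta5+\frac\delta q+\frac{9\delta^2L}{q\eta^2}.$$
Both $L$ and $1/q$ are bounded by fixed powers of $d/\eta$. So this is at most $\eta$ when $C_0$ is large. $\square$

## 6 Parameter choices and completion of the graph theorems

Set
$$b=\frac{c_1}{10+3C_0},\qquad\Lambda=n^{b/\alpha},\qquad\eta=\Lambda^{-2}.$$
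Condition (A) says that $d\log n\le\Lambda$. In particular $d\le\Lambda\le n^{1/10}$, and $\Lambda\to\infty$. The parameter in Theorem 3.2 satisfies
$$\delta\le\Lambda^{10}\Lambda^{-(10+3C_0)}\le(\eta/d)^{C_0}.$$
So Proposition 5.2 applies to each vector $I_0\vee W$ of that theorem. We take all polynomials to be multilinear, which does not change their values on graphs.

**Lemma 6.1 (Exchange of masks).** *Fix a pin. Let $M,M'$ be independent masks, each of type* (a), (b) *or* (c) *from Section 3. For every real polynomial $f$ of degree at most $d$,*
$$\Pr\bigl(\operatorname{sgn}f(X\vee M)\ne\operatorname{sgn}f(X\vee M')\bigr)\le2\eta.$$

*Proof.* Take an independent $W$ as in (3.1), and put $Z=f(X\vee M\vee M'\vee W)$. Given $M$, the function $f(\cdot\vee M)$ is a fixed real multilinear polynomial of degree at most $d$. The vector $M'\vee W$ is negligible and independent of $(X,M)$. By Proposition 5.2, except with probability $\eta$,
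$$|Z-f(X\vee M)|\le\eta|f(X\vee M)|.$$
This implies $\operatorname{sgn}\operatorname{Re}Z=\operatorname{sgn}f(X\vee M)$, including when $f(X\vee M)=0$. The same argument applies with $M$ and $M'$ interchanged. $\square$

*Proof of Theorem 1.3.* Apply Lemma 6.1 with the empty pin and masks of types (a) and (c). $\square$

*Proof of Theorem 1.2.* Consider two pins that place the same set of template vertices on the same set $U$, possibly in different orders. They give the same law of $I^\circ$. Let $M_1,M_2$ be their masks of type (b). Comparing each with $I^\circ$ by Lemma 6.1 shows that every $g$ of degree at most $d$ satisfies
$$|\Pr(g(X\vee M_1)>0)-\Pr(g(X\vee M_2)>0)|\le4\eta.\tag{6.1}$$

*Vertices.* Fix $x\ne x'$ and $u\ne w$. Use the pins $(x,x')\mapsto(u,w)$ and $(x,x')\mapsto(w,u)$. They force the same set $J$ of pairs inside $\{u,w\}$. Apply (6.1) to $g=f(\cdot\vee J)$, and average over $w$. This gives
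$$|\Pr(f(Y)>0\mid\pi(x)=u)-\Pr(f(Y)>0\mid\pi(x')=u)|\le4\eta.$$
Averaging over $x'$ bounds (1.1) by $4\eta$.

*Edges.* Fix $xy\in E(\Gamma)$ and $e=uu'$. Choose distinct positions $w,w'\notin\{u,u'\}$ and distinct vertices $x',y'\notin\{x,y\}$, uniformly and independently. Put $e'=ww'$. Use the pins
$$(x,y,x',y')\mapsto(u,u',w,w'),\qquad(x,y,x',y')\mapsto(w,w',u,u').$$
Let $I^{(1)},I^{(2)}$ be the full masks under these random pins. Except with probability $O(\Delta/n)$, the only edge among the four template vertices is $xy$. Applying (6.1) to $g=f(\cdot\vee\{e,e'\})$ and averaging gives
$$\bigl|\Pr(f(X\vee I^{(1)}\vee\{e'\})>0)-\Pr(f(X\vee I^{(2)}\vee\{e\})>0)\bigr|\le4\eta+O(\Delta/n).$$

The mask $I^{(1)}$ has the law of $I$ given $\pi(x)=u$ and $\pi(y)=u'$, and it is independent of $e'$. Apply (4.1) to $-f(\cdot\vee I^{(1)})$. Since $e'$ is uniform among $\binom{n-2}2$ pairs, omitting it changes the first probability by $O(d/n)$.

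The mask $I^{(2)}$ has the law of $I$ given that $\pi(x),\pi(y)\notin\{u,u'\}$. This law is within $4/n$ of the unconditioned law in total variation. Finally, $Y\vee\{e\}$ has the law of $Y$ given $X_e=1$. That law is within $\Pr(X_e=0\mid Y_e=1)=O(\Delta/n)$ of the law of $Y$ given $Y_e=1$.

Altogether, for large $n$,
$$\mathrm{Rec}_{n,\Gamma}(d)\le4\Lambda^{-2}+O(n^{-1/2})\le\Lambda^{-1}.\qquad\square$$

*Proof of Theorem 1.1.* The case $d=0$ is trivial. Otherwise take $\alpha=\sqrt{2d}$ and $c_\kappa=b^2/18$. For large $n$ we have $\log(d\log n)\le3\log\log n$. Hence
$$\alpha\log(d\log n)\le3\sqrt{2c_\kappa}\log n=b\log n,$$
and Theorem 1.2 applies. $\square$

*Proof of Corollary 1.4.* The model is the planting of a random template $\Gamma\sim G(K,\lambda)$, independent of $\pi$. A Chernoff bound gives (D) with probability $1-o(1)$.

Let $d\le n^{a/4}$ and $t=\lceil4/a\rceil$. For $2\le j\le4d$ and large $n$, the expected number of subgraphs of $\Gamma$ with $j$ vertices and $tj$ edges is at most
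$$n^j(2j\lambda)^{tj}\le n^{j-atj/2}\le n^{-j}.$$
So with probability $1-o(1)$ there is no such subgraph for any of these $j$, and then $\alpha_d(\Gamma)\le2t$. For $d\le n^c$ with $0<c<\min\{a/4,\,b/(2t)\}$, condition (A) holds with $\alpha=2t$. Apply Theorem 1.2 conditionally on $\Gamma$, and average (1.1) over $\Gamma$ and its $K$ original vertices. $\square$

## 7 Examples and interpretation of the conditions

### 7.1 Easy detection without recovery

In Corollary 1.4, take $K=\lfloor n^{0.7}\rfloor$ and $\lambda=n^{-0.3}$. Planting adds order $n^{1.1}$ edges, so the edge count detects it. But $K\lambda\le n^{0.4}$, so PTFs of degree $n^c$ have vanishing advantage in deciding whether a given position is planted.

For a deterministic example, let $n$ be even and $K=\lfloor n^{0.4}\rfloor$. Let $\Gamma$ be the $K$th power of an $n$-cycle. Let $\Gamma'$ be the $K$th power of two disjoint cycles of length $n/2$. The edge count distinguishes either planting from $G(n,1/2)$. For large $n$, balls of any fixed radius are isomorphic in the two templates, so the counts in (S) agree exactly. In the degree range of Theorem 1.1, PTFs can neither recover the planted edges nor decide whether there is one cycle or two.

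### 7.2 The maximum degree

Suppose that $\Gamma$ has an isolated vertex and a vertex of degree $D\ge n^{1/2+\epsilon}$, for a fixed $\epsilon>0$. If the first is placed at $u$, then $u$ has degree $\mathrm{Bin}(n-1,1/2)$ in $Y$. If the second is, then $u$ has degree $D+\mathrm{Bin}(n-1-D,1/2)$. An affine threshold separates these laws with vanishing error, so $\mathrm{Rec}_{n,\Gamma}(1)\ge1/2-o(1)$. Thus, among templates that do not occupy every position, (D) has the correct exponent.

### 7.3 The polynomial degree

Let $\Gamma$ be a clique of size $K=\lfloor n^a\rfloor$, with $0<a<1/2$. Put $j=\lceil4\log_2n\rceil+1$, and define
$$f(Y)=\sum_{Q\subseteq[n]\setminus\{u\},\ |Q|=j}\ \Bigl(\prod_{e\in\binom Q2}Y_e\Bigr)\Bigl(\prod_{w\in Q}Y_{uw}-\frac12\Bigr).$$
This polynomial has degree $O(\log^2n)$.

Condition on $\pi$, and let $K'$ be the number of planted positions other than $u$. A set $Q$ with $i\ge1$ unplanted positions contains at least $i(j-1)/2$ unforced pairs. The expected number of such sets that are cliques is at most
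$$\binom{K'}jn^i2^{-i(j-1)/2}\le\binom{K'}jn^{-i}.$$
So with high probability, all but a vanishing fraction of the cliques $Q$ lie inside the planted clique.

If $u$ is planted, each of those contributes $1/2$. Otherwise each contributes $-1/2$ with probability $1-2^{-j}$. Thus the sign of $f$ decides whether $u$ is planted, with vanishing error in both cases. The degree in Theorem 1.1 is therefore optimal up to a factor $O((\log\log n)^2)$. We do not close this remaining gap.

### 7.4 The subgraph counts

Fix a connected graph $H$ on $v\ge2$ vertices, and let $\Gamma$ satisfy (D). Consider the signed count
$$F(Y)=\sum_{\phi:V(H)\hookrightarrow[n]}\ \prod_{e\in E(H)}(2Y_{\phi(e)}-1).$$
Given $\pi$, expand $F$ in the Fourier basis of the unforced pairs. Its constant term is $\mathrm{inj}(H,\Gamma)$.

The coefficient of a nonempty set $R$ counts the maps with $\phi(E(H))\setminus I=R$. Suppose that $R$ touches $i$ positions. Every other position in the image of $\phi$ is joined to one of these by a path of planted edges. So the coefficient is $O_H(\Delta^{v-i})$. There are $O_H(n^i)$ such sets $R$, and $\Delta^2\le n$. Hence $\operatorname{Var}F=O_H(n^v)$.

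By Chebyshev's inequality, thresholding $F$ distinguishes two templates satisfying (D) whenever their counts of $H$ differ by $\omega(n^{v/2})$. Together with Theorem 1.3, this determines when PTFs in our degree range can distinguish two such templates, up to the polynomial slack in (S).
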